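# A SHARP SQUARED-LOGARITHM LIMIT FOR DISCOUNTED ERROR FEEDBACK ON RING NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A-DEFEAT adds a discounted share of past compression errors to each gossip step. Its guarantees depend on the product $\delta\rho$, where $\rho$ is the spectral gap and $1-\delta$ is the contraction factor of the compressor. We determine how much can be gained by redesigning the discount. We allow any fixed consensus gain and any time-invariant linear function of a node's past errors. On even rings with $\delta\le1/2$, the best worst-case averaging speed is $\Theta(\rho\min\{1,\delta\log^2(e/\rho)\})$, whereas a single discount gives $O(\delta\rho)$. We also find the exact constant. If the ring grows and $\sqrt\delta\log(1/\rho)\to\ell>0$, the best scheme retains the fraction $\sin^2(\min\{\ell/\pi,\pi/2\})$ of the speed of uncompressed gossip. Both laws also hold for nonlinear, time-varying, and randomized rules that read local errors and gradients. For these rules, speed is measured by the residual estimate behind the analysis of A-DEFEAT, and errors need only be contractive in sum over time. Our construction improves the non-convex bound of A-DEFEAT under its original assumptions. Accelerated gossip lies outside these classes.

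## 1 INTRODUCTION

In decentralized learning, nodes train a shared model by exchanging messages with their neighbors. Compression shortens these messages, and error feedback returns the discarded information in later rounds. The timing of this return matters because it interacts with the slow modes of the network.

A-DEFEAT (Anonymous, 2026) returns a fraction $\gamma$ of the stored residual in each round and selects $\gamma$ from local norms. To cover every compressor with contraction factor $\beta=1-\delta$, its analysis scales the consensus step by a gain of order $\delta$. The effective spectral gap is then $\delta\rho$. Appendices D.2 and H of that paper leave open whether this product is necessary and whether adaptivity has a provable advantage. We study both issues through one question.

*How much faster can compressed gossip become if each node returns its past errors in the best possible way?*

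For the two classes of rules defined in Section 3, the answer is a squared logarithm. Our contributions are as follows.

- **A tight bound.** On even rings, the best averaging speed over all linear discount kernels and fixed gains is $\Theta(\rho\min\{1,\delta\log^2(e/\rho)\})$. We determine its exact constant in the transition to the uncompressed speed. A single discount, including the clipped rule of A-DEFEAT, is limited to $O(\delta\rho)$.
- **A barrier for adaptive rules.** The analysis of A-DEFEAT bounds the residual using only the time-summed contraction inequality. In this model, no causal rule based on local errors and gradients improves on linear kernels, either in order or in the limiting constant.
- **A better non-convex guarantee.** An explicit kernel attains the optimal order. On every network covered by the bound for A-DEFEAT, it replaces $\delta$ in that bound by $\min\{1,\delta\log^2(e/\rho)\}$. It still sends one compressed vector per round.

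## 2 RELATED WORKS

Stich et al. (2018) analyzed error feedback with contractive compressors, and Gao et al. (2023) introduced a coefficient on the residual. In decentralized settings, CHOCO-Gossip has a guaranteed speed of order $\delta\rho^2$ (Koloskova et al., 2019), and CED-EF uses one leakage coefficient (Alghunaim & Yuan, 2026). The closest work is Anonymous (2026), from which we take the recursion and the finite-horizon filter method. Berg Thomsen et al. (2025; 2026) give tight rates for specific centralized error-feedback methods. We instead optimize over the feedback rule.

Lower bounds for unrestricted algorithms use compressors that erase information at random (Huang et al., 2022; Yang et al., 2026a). On networks, they correspond to the speed $\delta\sqrt\rho$. Yang et al. (2026b) attain $\delta\sqrt\rho/\log(1/\rho)$ by combining a Chebyshev recursion with repeated compression. For small $\rho$, their method is faster than every scheme considered here. Our lower bound shows that no discount kernel closes this gap.

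Several of our tools are classical. Filtering past errors is noise shaping (Spang & Schultheiss, 1962), which has also been applied to graph filters (arXiv:2506.01404). The gain–phase relation, and the idea of spreading a small phase shift over many frequency scales, are due to Bode (1945). Our treatment of adaptive rules draws on the optimality of linear policies in Gaussian teams (Radner, 1962). Poolla & Ting (1987) compare nonlinear and linear controllers in robust stabilization. We are not aware of an earlier determination of the optimal speed for either class studied here.

## 3 PROBLEM FORMULATION AND ASSUMPTIONS

Node vectors lie in $\mathbb R^N$, and capital letters denote the matrices with these vectors as columns. Write $J:=\mathbf 1\mathbf 1^\top/n$ and $\|Z\|_T^2:=n^{-1}\sum_{t<T}\mathbb E\|Z_t\|_F^2$.

**Assumption 3.1 (Network).** The matrix $W$ is symmetric, nonnegative, and doubly stochastic, with $\rho:=1-\|W-J\|_2>0$. Put $\mathcal L:=I-W$ and $\mu:=\|\mathcal L\|_2<2$.

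By *the ring* we mean the cycle on an even number $n\ge4$ of nodes, with weights $1/3$. There, $\mathcal L$ has eigenvalues $\mu\sin^2(\pi j/n)$, where $\mu=4/3$, and $\rho=\mu\sin^2(\pi/n)$.

**Definition 3.2 (Contractive compressor).** Fix $\beta\in[1/2,1)$ and put $\delta:=1-\beta$. A compressor is contractive if $\mathbb E\|\mathcal C(b)-b\|^2\le\beta\|b\|^2$ for every $b$. Each call uses fresh randomness.

Given a consensus gain $\omega>0$ and local steps $d_t^i$, node $i$ chooses a correction $q_t^i$. Starting from $E_0=0$, the network runs

$$
B_t=-\omega X_t\mathcal L-D_t+Q_t,\qquad X_{t+1}=X_t+B_t-R_t,\qquad E_{t+1}=E_t+R_t-Q_t. \tag{1}
$$

The compression error is $r_t^i=b_t^i-\mathcal C(b_t^i)$. A-DEFEAT is the case $d_t^i=\eta g_t^i$ and $q_t^i=\gamma_t^ie_t^i$, where $g_t^i$ is a stochastic gradient.

**Definition 3.3 (Kernels and speed).** A *kernel* is any real sequence $(h_j)_{j\ge1}$, used through $q_t^i=\sum_{j=1}^th_jr_{t-j}^i$. A gain and a kernel have *speed* $\theta\in(0,1)$ if, when $D=0$,

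$$
\mathbb E\|X_t-X_0J\|_F^2=O\big((1-\theta)^{2t}\big)\qquad(t\to\infty)
$$

for every dimension, initial state, and contractive compressor. Let $\theta_{\rm lin}$ be the supremum of these speeds.

**Definition 3.4 (Adaptive rules and certified speed).** Fix $N\ge2$. An *adaptive rule* computes $q_t^i$ from $i$, $t$, $(d_s^i)_{s\le t}$, $(r_s^i)_{s<t}$, and a possibly shared random seed. It may be any measurable map that preserves square integrability. A square-integrable error sequence is *cumulatively contractive up to $T$* if $\|R\|_t^2\le\beta\|B\|_t^2$ for all $t\le T$.

A gain $\omega<2/\mu$ and a rule have *certified speed* $\theta\in(0,\omega\rho]$ if

$$
\|E\|_{T+1}\le\theta^{-1}\|D\|_T \tag{2}
$$

for $X_0=0$, every $T$, every deterministic $D$, and all errors that are cumulatively contractive up to $T$. Let $\theta_{\rm ad}$ be the supremum of these speeds.

Estimate (2) is the residual bound in equation 23 of Anonymous (2026), whose proof uses only cumulative contractivity. The stepsize cap of A-DEFEAT is governed by the larger of its constant and $1/(\omega\rho)$. That analysis certifies a speed of order $\delta\rho$.

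**Assumption 3.5 (Objectives).** Each $f_i$ is $L$-smooth, and $f:=n^{-1}\sum_if_i$ satisfies $f(x_0)-\inf f\le\Delta$ with $\Delta>0$. Given the past, the stochastic gradients are unbiased, are independent across nodes, and have variance at most $\sigma^2$. Also, $n^{-1}\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$.

## 4 PROPOSED KERNEL AND CONVERGENCE ANALYSIS

### 4.1 A single discount

A fixed discount $\gamma$ is the kernel $h_j=\gamma(1-\gamma)^{j-1}$. When $D=0$, the clipped rule of A-DEFEAT is exactly this kernel with $\gamma=1-1/\sqrt2$.

**Proposition 4.1.** *On the ring, every fixed discount with every gain has speed $O(\delta\rho)$.*

### 4.2 Hyperbolic discounting

For parameters $\nu,\psi_1>0$ and $\gamma_0=\gamma_1e^{-\psi_1/\nu}$ specified in Appendix E, define a kernel by

$$
\sum_{j\ge1}h_jz^{-j}=\frac{\cos\psi(z)}{z},\qquad \psi(z):=\psi_1+\nu\log\frac{z-1+\gamma_0}{z-1+\gamma_1}. \tag{3}
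$$

Then $h_1=\cos\psi_1$, and Cauchy's formula gives, for $j\ge2$,

$$
h_j=\frac{\sinh\pi\nu}{\pi}\int_{\gamma_0}^{\gamma_1}\sin\Big(\psi_1+\nu\log\frac{\gamma-\gamma_0}{\gamma_1-\gamma}\Big)(1-\gamma)^{j-2}\,d\gamma .
$$

The kernel is thus a signed mixture of discounts on many scales, with the hyperbolic envelope $O(\nu/j)$ for $j\ge2$.

### 4.3 The optimal speed

Put $\delta_\rho:=\min\{1,\delta\log^2(e/\rho)\}$. Let $\theta_0:=2\rho/(\mu+\rho)$ be the speed of uncompressed gossip on the ring with its best fixed gain.

**Theorem 4.2 (The limit of discounting).** *On the ring, let $\theta_*$ be either $\theta_{\rm lin}$ or $\theta_{\rm ad}$.*

*(a) With absolute constants, $\theta_*=\Theta(\delta_\rho\,\rho)$.*

*(b) If $n\to\infty$ and $\sqrt\delta\log(1/\rho)\to\ell\in(0,\infty]$, then*

$$
\frac{\theta_*}{\theta_0}\longrightarrow\sin^2\Big(\min\Big\{\frac\ell\pi,\frac\pi2\Big\}\Big).
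$$

*Kernels of the form (3) attain the order in (a) and the limit in (b). The upper bounds on $\theta_{\rm lin}$ need only fixed deterministic compressors in dimension four.*

In particular, the loss from compression vanishes in the limit exactly when $\ell\ge\pi^2/2$.

**Main proof idea.** Let $H(z)=\sum_jh_jz^{-j}$. Returning all errors promptly forces $H\approx1$ at frequencies below $\theta$. Stability of the fastest mode forces $H\le1-\omega\mu+o(1)$ at high frequencies. In between, the ring has an eigenvalue at every scale, and these modes limit the phase of $H$. If we write $H=\cos\psi$, the angle $\psi$ can advance by only about $2\sqrt\delta/\pi$ per unit of log-frequency. About $\log(1/\rho)$ units are available, so $\omega\mu\le1-\cos(2\ell/\pi)+o(1)$ for $\ell<\pi^2/2$. An adaptive rule is reduced to a kernel by feeding it Gaussian errors with a least favorable spectrum. Appendices A–E give the full proof.

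### 4.4 Non-convex convergence

**Theorem 4.3.** *Let Assumptions 3.1 and 3.5 hold, and let the compressor be contractive. There are a gain $\omega=\Theta(\delta_\rho)$, a kernel (3), and a stepsize $\eta$ such that (1), with $d_t^i=\eta g_t^i$ and $x_0^i=x_0$, satisfies*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x_t)\|^2=O\left(\frac{\sigma\sqrt{L\Delta}}{\sqrt{nT}}+\Big(\frac{L\Delta}{\delta_\rho T}\Big)^{2/3}\Big(\frac{\sigma^2}{\rho}+\frac{\zeta^2}{\rho^2}\Big)^{1/3}+\frac{L\Delta}{\delta_\rho\rho T}\right),
$$

*where $\bar x_t$ is the node average and the hidden constant is absolute.*

**Improved dependence on compression.** Corollary F.5 of Anonymous (2026) is this bound with $\delta$ in place of $\delta_\rho$. The new bound is never worse, and it contains no compression factor once $\log(e/\rho)\ge\delta^{-1/2}$. Appendix F gives the proof.

## 5 CONCLUSION

On rings, the best discount kernel improves on a single discount by a squared logarithm, until it reaches the uncompressed speed. Local adaptivity does not improve the order or the limiting constant of the certified speed.

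These are worst-case statements about averaging and about estimate (2). They are not lower bounds for top-$k$ itself or for the gradient criterion of Theorem 4.3. The adaptive result uses cumulative contractivity, which admits more errors than Definition 3.2, and it excludes rules that read the neighbors' models. Extending it to Definition 3.2 remains open. The kernel (3) has long memory, and we make no claim about its practical performance.

## A TRANSFER FUNCTIONS AND ELEMENTARY BOUNDS

Define $\varepsilon,\chi>0$ by $\beta^{-1/2}=1+\varepsilon=\cosh\chi$. Then $\delta/2\le\varepsilon\le\delta$ and $\delta\le\chi^2\le2\varepsilon$.

Identify a sequence $(x_t)$ with the series $\sum_tx_tz^{-t}$. Write $p:=z-1$, $H:=\sum_jh_jz^{-j}$, and $S:=1-H$. In an eigenmode of $\omega\mathcal L$ with eigenvalue $a$ and zero initial state, (1) gives

$$
x=-\frac{d+Sr}{p+a},\qquad e=\frac{S}{p}\,r,\qquad b=\mathcal T_ar-\frac{p}{p+a}\,d,\qquad \mathcal T_a:=1-\frac{pS}{p+a}. \tag{4}
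$$

For $0\le a<2$, we have $|p/(p+a)|\le2/(2-a)$ on $|z|=1$. By Parseval's identity, the finite-horizon gain of a stable causal filter is at most its maximum modulus on this circle.

On the ring, put $\alpha:=\omega\mu$, $\kappa:=\mu/\rho\ge2$, and $\mathcal A:=\{\alpha\sin^2(\pi j/n):0\le j\le n/2\}$. The smallest positive element of $\mathcal A$ is $\alpha/\kappa$. The $j$th positive element is at most $j^2\alpha/\kappa$, and the next one is larger by a factor of at most $(1+1/j)^2\le4$.

**Definition A.1.** Let $\alpha<2$ and $0<\theta\le\alpha/\kappa$. A function $S$ is *$\theta$-admissible* if it is analytic on $\{|z|>1\}\cup\{\infty\}$, is real on the real axis, has $S(\infty)=1$, and satisfies

$$
|\mathcal T_a(z)|\le1+\varepsilon\quad(|z|>1,\ a\in\mathcal A),\qquad S(1+p)\le18\varepsilon\quad(0<p\le\theta). \tag{5}
$$

We use two consequences, valid for $a\in\mathcal A$ and $p>0$. Since $\mathcal T_a(\infty)=0$, the Schwarz lemma gives $\mathcal T_a(1+p)\le(1+\varepsilon)/(1+p)$. Equivalently,

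$$
S(1+p)\ge\frac{(p+a)(p-\varepsilon)}{p(1+p)}. \tag{6}
$$

For a nonnegative harmonic function $u$ on the right half-plane, Harnack's inequality says that $u(p)/p$ is nonincreasing in $p>0$. Applying this to $\operatorname{Re}(1+\varepsilon-\mathcal T_a)$ shows that

$$
p\mapsto\frac\varepsilon p+\frac{S(1+p)}{p+a}\quad\text{is nonincreasing}. \tag{7}
$$

## B REDUCTION FOR KERNELS

**Lemma B.1.** *If a kernel has speed $\theta$ on the ring, then $S$ is $\theta$-admissible. Moreover, $S$ is analytic on $|z|>1-\theta$, and $S(1)=0$.*

*Proof.* The identity compressor gives $|1-a|\le1-\theta$ for all positive $a\in\mathcal A$. Hence $\alpha<2$ and $\theta\le a_1:=\alpha/\kappa$.

Identify $\mathbb R^4$ with $\mathbb C^2$. Put $u:=e^{2\pi\mathrm i/n}$ and $c:=\sqrt\beta a_1$, and start from $x_0^i=(u^i,0)$. For an integer $j$ and a complex $k$ with $|k|\le\sqrt\beta$, define

$$
\mathcal C(b',b''):=\begin{cases}\big(b',\,-c(-b'/a_1)^j\big),&|b'|=a_1\text{ and }b''=0,\\ \big(b',\,(1-k)b''\big),&\text{otherwise.}\end{cases}
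$$

This compressor is contractive. The first component of $b_t^i$ is $-a_1(1-a_1)^tu^i$, so the first case occurs exactly at $t=0$.

All second components are multiples of the eigenvector $(u^{ij})_i$, whose eigenvalue is $a=\alpha\sin^2(\pi j/n)$. Their coefficients satisfy $b=\mathcal T_ar$ and $r=c+kb$. Thus, as formal series,

$$
r\,(1-k\mathcal T_a)=c. \tag{8}
$$

For $t\ge1$, we have $b_t=(x_{t+1}-x_t)/(1-k)=O((1-\theta)^t)$. Hence $r$ is analytic on $|z|>1-\theta$, with $r(\infty)=c$. For $k\ne0$, equation (8) shows that $\mathcal T_a$ is meromorphic there and never equals $1/k$. Varying $k$ excludes all finite values of modulus at least $1+\varepsilon$. This also excludes poles, so $|\mathcal T_a|<1+\varepsilon$. The case $a=0$ shows that $S=1-\mathcal T_0$ is analytic.

For $j=k=0$, the second component of the average converges to $-cS(1)$. Therefore $S(1)=0$. Finally, $\varepsilon+S$ has positive real part on $\operatorname{Re}z>1-\theta$. Harnack's inequality gives $\varepsilon+S(1+p)\le\varepsilon(\theta+p)/\theta$, which completes (5). ∎

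*Proof of Proposition 4.1.* Here $S=p/(p+\gamma)$, and Lemma B.1 gives $\theta\le\gamma<2$. For positive $a\in\mathcal A$, differentiate (7) at $p=\min\{a,\gamma\}/2$ to obtain

$$
\varepsilon\ge\frac{p^2(a\gamma-p^2)}{(p+a)^2(p+\gamma)^2}\ge\frac{\min\{a,\gamma\}}{27\max\{a,\gamma\}}.
$$

If $\varepsilon\ge1/54$, then $\kappa\theta<2\le108\varepsilon$. Otherwise, no element of $\mathcal A$ is within a factor $2$ of $\gamma$, so $\gamma\notin[\alpha/\kappa,\alpha]$. If $\gamma>\alpha$, then $\kappa\theta\le\alpha\le27\varepsilon\gamma$. If $\gamma<\alpha/\kappa$, then $\kappa\theta\le\kappa\gamma\le27\varepsilon\alpha$. Both bounds are at most $54\varepsilon$. ∎

## C REDUCTION FOR ADAPTIVE RULES

**Lemma C.1.** *If an adaptive rule has certified speed $\theta$ on the ring, then a $\theta$-admissible function exists for the same gain.*

*Proof.* Put $w:=\beta^2/\delta\ge\beta$ and $\lambda:=w\theta^2/2$. Let $\mathcal P$ be the convex set of finite real sums $\phi=\sum_{j\ge1}c_jz^{-j}$ with $c_1=1$. For $S=p\phi$, define

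$$
\Psi_\phi(z,j):=\beta|\mathcal T_a(z)|^2+\lambda|\phi(z)|^2,\qquad a=\alpha\sin^2(\pi j/n).
$$

We will show that

$$
\inf_{\phi\in\mathcal P}\ \max_{|z|=1,\ j\in\mathbb Z_n}\Psi_\phi(z,j)\le1. \tag{9}
$$

This suffices. A minimizing sequence is bounded, and each $\Psi_\phi$ is subharmonic on $\{|z|>1\}\cup\{\infty\}$. Montel's theorem gives a limit with $S(\infty)=1$ and $\Psi\le1$ there. The first condition in (5) follows. For $a=0$ and $0<p\le\theta$, we obtain $wS^2/2\le\delta+2\beta S$. Hence $S\le(2+\sqrt6)\delta/\beta\le18\varepsilon$.

Suppose from now on that (9) fails.

**Step 1. A least favorable spectrum.** The map $(\phi,\mathfrak m)\mapsto\int\Psi_\phi\,d\mathfrak m$ is convex and continuous in $\phi$. It is linear and continuous on the weakly compact convex set of probability measures on $\{|z|=1\}\times\mathbb Z_n$. The minimax theorem (Sion, 1958) therefore allows us to exchange the infimum and maximum. We obtain $\mathfrak m$ and $\iota>0$ such that

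$$
\int\Psi_\phi\,d\mathfrak m\ge(1+\iota)^2\qquad(\phi\in\mathcal P). \tag{10}
$$

We may symmetrize $\mathfrak m$ under $(z,j)\mapsto(\bar z,-j)$. It is then the spectral measure of a real, centered, stationary Gaussian field $(\xi_t^i)$ on $\mathbb Z\times\mathbb Z_n$, with variance one. Take this field independent of the rule's seed.

Let $d_t^i=(1,0,\dots,0)$. For $M>0$ and times $T_0<T_1$ to be chosen, prescribe

$$
r_t^i=\Big(-\frac\beta\delta\,1_{t\ge T_0},\ \ M\xi_{t-T_1}^i1_{t\ge T_1},\ \ 0,\dots,0\Big). \tag{11}
$$

Superscripts $(1)$ and $(2)$ will denote the first two coordinates.

**Step 2. The rule obeys the linear bound.** We claim that some $T_*$, independent of $M,T_0,T_1$, satisfies

$$
\beta\|B^{(2)}\|_T^2+\lambda\|E^{(2)}\|_{T+1}^2\ge M^2(T-T_1-T_*)\qquad(T\ge T_1). \tag{12}
$$

Within this step, shift time so that $T_1=0$. Project the second coordinates orthogonally in $L^2$ onto the closed linear span of the field, and divide by $M$. Denote the results by $\tilde b_t^i$ and $\tilde e_t^i$.

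A function of the seed and finitely many field variables projects into the span of those variables. Indeed, every element of the Gaussian span that is orthogonal to them is independent of that function. Consequently, $\tilde e_t^i=0$ for $t\le0$, and

$$
\tilde e_t^i\in\xi_{t-1}^i+\operatorname{span}\{\xi_s^i:0\le s\le t-2\}\qquad(t\ge1).
$$

For every rule, (1) gives $b=r-p^2e/(p+a)$ in each mode of the second coordinate. Hence

$$
\tilde b_t^i=\xi_t^i-\sum_{j\ge-1}\sum_{l\in\mathbb Z_n}k_{j,l}\,\tilde e_{t-j}^{\,i-l}\qquad(t\ge0). \tag{13}
$$

The coefficients depend only on $\omega\mathcal L$. They decay exponentially in $j$ because $\alpha<2$.

Let $U_{t,i}$ be the unitary map that shifts the field by $(t,i)$. Define

$$
Y_b:=\frac1{nT}\sum_{t=0}^{T-1}\sum_i\mathbb E|\tilde b_t^i|^2,\qquad Y_e:=\frac1{nT}\sum_{t=1}^{T}\sum_i\mathbb E|\tilde e_t^i|^2,\qquad F_j:=\frac1{nT}\sum_{t=1}^{T-1-j}\sum_iU_{t,i}^{-1}\tilde e_t^i .
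$$

Then $F_{-1}=\sum_mc_m\xi_{-m}^0$ with $c_1=1$, which defines $\phi\in\mathcal P$. Cauchy–Schwarz gives

$$
\int|\phi|^2d\mathfrak m\le Y_e,\qquad \|F_j-F_{-1}\|_{L^2}\le\sqrt{(j+1)Y_e/T}.
$$

Apply $U_{t,i}^{-1}$ to (13), and average over $i$ and $0\le t<T$. The result is $\xi_0^0-\sum_{j,l}k_{j,l}U_{-j,-l}F_j$, and its norm is at most $\sqrt{Y_b}$. Replacing every $F_j$ by $F_{-1}$ yields

$$
\Big(\int|\mathcal T_a|^2d\mathfrak m\Big)^{1/2}\le\sqrt{Y_b}+c\sqrt{Y_e/T},\qquad c:=\sum_{j,l}|k_{j,l}|\sqrt{j+1}.
$$

By (10), $1+\iota\le\sqrt{\beta Y_b+\lambda Y_e}\,(1+c/\sqrt{\lambda T})$. Thus $\beta Y_b+\lambda Y_e\ge1$ whenever $T\ge T_*:=1+c^2/(\lambda\iota^2)$. For smaller $T$, (12) is trivial.

**Step 3. The errors are cumulatively contractive.** Let $\Sigma_T:=\beta\|B\|_T^2-\|R\|_T^2$. Assume inductively that $\Sigma_t\ge0$ for all $t\le T$. It suffices to show that $\Sigma_T$ is at least the mean square of $r_T^i$, since then $\Sigma_{T+1}\ge0$. This is immediate for $T<T_0$, so let $T\ge T_0$.

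In the first coordinate, write $v=b-r$ for the model increment. Before $T_0$, we have $\beta b^2-r^2=\beta v^2\ge\beta(-2v-1)$. From $T_0$ on,

$$
\beta b^2-r^2\ge2\beta vr-\delta r^2=w(-2v-1).
$$

The node averages satisfy $\bar x_t^{(1)}=-t-\bar e_t^{(1)}$. By (2), $|\mathbb E\bar e_t^{(1)}|\le\sqrt T/\theta$ for $t\le T$. After telescoping, the first coordinate therefore contributes at least

$$
\beta T_0+w(T-T_0)-c'\sqrt T
$$

to $\Sigma_T$, where $c'$ depends only on $\beta$ and $\theta$. Choose $T_0$ so that $\beta T-c'\sqrt T\ge(\beta/\delta)^2$ for all $T\ge T_0$. This handles $T_0\le T<T_1$.

For $T\ge T_1$, (2) gives $\lambda\|E\|_{T+1}^2\le wT/2$. Together with (12), this gives

$$
\Sigma_T\ge wT/2-wT_0-c'\sqrt T-M^2T_*.
$$

Given $M$, choose $T_1$ so that the right side exceeds $(\beta/\delta)^2+M^2$ for all $T\ge T_1$. The induction is complete.

**Step 4. Contradiction.** Estimate (2) now applies to (11) at every horizon. The relation $b=r-p^2e/(p+a)$ gives $\|B^{(2)}\|_T\le(M+c'')\sqrt T$, with $c''$ independent of $M$. Divide (12) by $T$ and let $T\to\infty$. We obtain $M^2\le\beta(M+c'')^2+w/2$, which is false for large $M$. ∎

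## D THE UPPER BOUNDS ON SPEED IN THEOREM 4.2

By Lemmas B.1 and C.1, it suffices to bound $\theta$ when a $\theta$-admissible function exists. We always have $\kappa\theta\le\alpha<2$.

### D.1 The uniform bound

We show that $\kappa\theta=O(\varepsilon\log^2\kappa)$. Apply (6) with $(a,p)=(0,\theta)$ and with $(a,p)=(\alpha,2\varepsilon)$. Together with (5), this gives

$$
\theta\le37\varepsilon,\qquad S(1+2\varepsilon)\ge\alpha/4.
$$

Let $m$ be the least positive integer with $p_0:=2^{1-m}\varepsilon\le\theta$. Then $p_0\ge\theta/37$. We may assume $\theta\ge\varepsilon/\kappa$, so that $m\le2+\log_2\kappa$. We may also assume $\alpha\ge m\varepsilon$, since otherwise the claim already holds.

Put $p_j:=2^jp_0$ and $s_j:=\max\{S(1+p_j),0\}$. For $j<m$, let $a$ be the least element of $\mathcal A$ with $a\ge mp_j$. It exists and satisfies $a\le\alpha/\kappa+4mp_j$. Comparing $p_j$ and $2p_j$ in (7) gives

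$$
s_{j+1}\le\frac{2p_j+a}{p_j+a}\,s_j+\varepsilon\,\frac{2p_j+a}{2p_j}\le\Big(1+\frac1m\Big)s_j+3m\varepsilon+\frac{\varepsilon\alpha}{2\kappa p_j}.
$$

Since $s_0\le18\varepsilon$ and $(1+1/m)^m<3$, iteration yields

$$
\frac\alpha4\le s_m\le63\,\varepsilon m^2+\frac{111\,\varepsilon\alpha}{\kappa\theta}.
$$

One of the two terms on the right is at least $\alpha/8$. Hence $\kappa\theta\le\alpha\le504\varepsilon m^2$ or $\kappa\theta\le888\varepsilon$. This proves the upper bound in (a). ∎

### D.2 The exact constant

Since $\kappa\theta_0\to2$, only the case $\ell<\pi^2/2$ needs proof. We must show that $\limsup\kappa\theta\le1-\cos(2\ell/\pi)$. Passing to a subsequence, we may assume that $\kappa\theta$, and hence $\alpha$, is bounded away from zero. Here $\delta\to0$, and $\kappa$ grows faster than every power of $1/\delta$.

Use the variable $s=2(z-1)/(z+1)$, which ranges over the right half-plane. The function $H=1-S$ is bounded there, so it has boundary values almost everywhere. Also,

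$$
\mathcal T_a=\frac{H-a/2+a/s}{1-a/2+a/s}.
$$

**Step 1. A phase constraint.** Fix $\psi_0>0$ with $\psi_0+2\ell/\pi<\pi$, and define

$$
\varphi(s):=\psi_0+\frac{2\sqrt\delta}{\pi}\log\frac{1+s\kappa\delta^{-0.4}}{1+s\delta^{-0.6}},\qquad I:=[\delta^{0.3}/\kappa,\ \delta^{0.7}].
$$

On the closed half-plane, $\operatorname{Re}\varphi\in[\psi_0,\psi_0+2\ell/\pi+o(1)]$ and $|\operatorname{Im}\varphi|\le\sqrt\delta$. For $y\in I$, write

$$
\varphi(\mathrm iy)=\xi+\mathrm i\sqrt\delta(1+o(1)),\qquad H(\mathrm iy)=u-\mathrm iv.
$$

All error terms below are uniform on $I$.

The number $y\sin\xi/\sqrt\delta$ is much larger than $\alpha/\kappa$ and much smaller than $\alpha$. By the spacing of $\mathcal A$, some $a\in\mathcal A$ has $a=o(1)$ and $t:=a/y=(1+o(1))\sin\xi/\sqrt\delta$. Condition (5) reads

$$
(u-a/2)^2+(v+t)^2\le\beta^{-1}\big((1-a/2)^2+t^2\big).
$$

Drop $v^2$, and use $u^2\ge2u\cos\xi-\cos^2\xi$. This gives

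$$
2vt\le1-u^2+\sin^2\xi+o(1)\le2(1-u\cos\xi)+o(1).
$$

Therefore

$$
v\le\sqrt\delta\,\frac{1-u\cos\xi}{\sin\xi}+o(\sqrt\delta). \tag{14}
$$

**Step 2. Integration over frequency.** The function $\Phi:=(H-\cos\varphi)/\sin\varphi$ is analytic, uniformly bounded, and real on the positive axis. Taylor expansion and (14) give, almost everywhere on $I$,

$$
\operatorname{Im}\Phi(\mathrm iy)=\frac1{\sin\xi}\Big(\sqrt\delta\,\frac{1-u\cos\xi}{\sin\xi}-v\Big)+o(\sqrt\delta)\ge-o(\sqrt\delta).
$$

Take $s_1:=\delta^{0.2}/\kappa$ and $s_2:=\delta^{0.8}$. Apply the residue theorem in the right half-plane to $\Phi(s)\big(\frac{s}{s^2-s_1^2}-\frac{s}{s^2-s_2^2}\big)$. This gives Bode's relation

$$
\Phi(s_2)-\Phi(s_1)=\frac2\pi\int_0^\infty\operatorname{Im}\Phi(\mathrm iy)\Big(\frac{y}{y^2+s_1^2}-\frac{y}{y^2+s_2^2}\Big)dy.
$$

The weight in parentheses is positive. Its total mass is $\log(s_2/s_1)=O(\delta^{-1/2})$, and its mass outside $I$ is $O(\delta^{0.2})$. Hence $\Phi(s_2)\ge\Phi(s_1)-o(1)$.

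**Step 3. The endpoints.** At $s_1$, we have $p\sim s_1=o(\theta)$. Thus $H(s_1)\ge1-18\varepsilon$, and $\Phi(s_1)\ge-o(1)$. Step 2 now gives

$$
H(s_2)\ge\cos(\psi_0+2\ell/\pi)-o(1).
$$

At $s_2$, we have $\varepsilon/p\to0$ and $p\to0$. Inequality (6) with $a=\alpha$ gives $H(s_2)\le1-\alpha+o(1)$. Therefore

$$
\kappa\theta\le\alpha\le1-\cos(\psi_0+2\ell/\pi)+o(1).
$$

Letting $\psi_0\to0$ proves the upper bound in (b). ∎

## E THE KERNEL THAT ATTAINS THE BOUNDS

Fix $\tau\in(0,1/2]$ and $\Lambda\ge1$. The symbols $c_\tau$ and $C_\tau$ denote sufficiently small and sufficiently large positive constants that depend only on $\tau$. In (3), take

$$
\nu:=\frac{2(1-\tau)\chi}{\pi},\qquad \psi_1:=\min\{\nu\Lambda,\pi-\tau\},\qquad \gamma_1:=\frac{c_\tau\varepsilon}{\Lambda}.
$$

Put $\alpha_1:=1-\cos\psi_1$ and $K:=C_\tau\Lambda^2e^\Lambda$.

**Lemma E.1.** *The function $S$ is analytic on $|z|\ge1-\varepsilon/K$, where $|S'|\le K$ and $|S/p|\le K$. Moreover,*

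$$
|\mathcal T_a(z)|\le1+(1-\tau)\varepsilon\qquad(|z|=1,\ 0\le a\le\alpha_1). \tag{15}
$$

*Proof.* **Step 1. Regularity.** On $|z|\ge1-\gamma_0/2$, the ratio inside the logarithm in (3) is within distance $1-\gamma_0/(2\gamma_1)$ of $1$. Hence $\psi$ is analytic there, with

$$
|\operatorname{Im}\psi|\le(1-\tau)\chi,\qquad |\psi|=O(\chi\Lambda),\qquad |\psi'|\le2\nu/\gamma_0.
$$

Thus $|S'|=O(1+\varepsilon\Lambda/\gamma_0)=O_\tau(\Lambda^2e^\Lambda)$. Since $\psi(1)=0$, we have $S(1)=0$. Every point of this region is joined to $1$ by a path of length $O(|p|)$ inside it. This bounds $S/p$. Also $\gamma_0/2\ge\varepsilon/K$.

**Step 2. Low frequencies.** Let $z=e^{2\mathrm ix}$ and $G:=\cos\psi(z)$. Substitution in (4) gives

$$
|\mathcal T_a|=\frac{|a\cos x+\mathrm i(a+2G)\sin x|}{|a\cos x+\mathrm i(2-a)\sin x|}, \tag{16}
$$

with the case $a=x=0$ understood by continuity. For real $A,B$ and $\psi=\xi+\mathrm iy$, Cauchy–Schwarz gives

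$$
|A+\mathrm iB\cos\psi|^2=(A+B\sin\xi\sinh y)^2+B^2\cos^2\xi\cosh^2y\le(A^2+B^2)\cosh^2y.
$$

Write $a+2G=(2-a)G+a(1+G)$ in (16). Since $|1+G|\le3$,

$$
|\mathcal T_a|\le\cosh((1-\tau)\chi)+3|\tan x|\le1+(1-\tau)^2\varepsilon+3|\tan x|.
$$

This proves (15) when $|\tan x|\le\tau\varepsilon/6$.

**Step 3. High frequencies.** Otherwise $|p|\ge\tau\varepsilon/6$. For small $c_\tau$, we then have $|\psi-\psi_1|=O(\nu\gamma_1/|p|)$. Consequently,

$$
|G-\cos\psi_1|=O(\chi\Lambda\nu\gamma_1/|p|)=O(c_\tau\varepsilon/\tau).
$$

The condition $a\le\alpha_1$ implies $|a+2\cos\psi_1|\le2-a$. Thus (16) gives

$$
|\mathcal T_a|\le1+\frac{2|G-\cos\psi_1|}{2-\alpha_1}.
$$

Since $2-\alpha_1\ge1-\cos\tau$, a small $c_\tau$ makes this at most $1+\varepsilon/2$. ∎

**Lemma E.2.** *Let $W$ satisfy Assumption 3.1. Suppose that the positive eigenvalues of $\omega\mathcal L$ lie in $[\alpha/\kappa,\alpha]$, where $\alpha\le\alpha_1$.*

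*(i) If $X_0=X_0J$ and the errors are cumulatively contractive up to $T$, then $\|E\|_{T+1}\le C_\tau(K/\varepsilon)\|D\|_T$. The steps $D$ may be random.*

*(ii) If $\theta:=(1-\tau)\alpha/\kappa$ satisfies $K\theta\le c_\tau\varepsilon$, then the kernel has speed $\theta$ and satisfies (2).*

*Proof.* By (4) and (15),

$$
(1+\varepsilon)\|R\|_T\le\|B\|_T\le(1+(1-\tau)\varepsilon)\|R\|_T+C_\tau\|D\|_T.
$$

Together with $\|E\|_{T+1}\le K\|R\|_T$, this proves (i). It also gives (2) under the condition in (ii).

Now let $1-\theta\le|z|\le1$. Every positive eigenvalue satisfies $|p+a|\ge\min\{a,2-a\}-\theta\ge a/C_\tau$. Hence

$$
|\mathcal T_a'|=\Big|\frac{ap}{(p+a)^2}\,\frac Sp+\frac{p}{p+a}\,S'\Big|\le C_\tau K.
$$

The same bound holds for $a=0$. Integrating radially from the unit circle gives $|\mathcal T_a|\le1+(1-\tau/2)\varepsilon$ on $|z|=1-\theta$.

Repeat the first argument with $D=0$, using the weights $(1-\theta)^{-2t}$ in the norm. The initial state adds $-a(1-a)^tx_0$ to each mode of $B$, and this sequence has finite weighted norm. Thus the weighted norm of $R$ is bounded uniformly in $T$.

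The filter $S/(p+a)$ is bounded on $|z|\ge1-\theta$, including when $a=0$. By (4), $X_t-X_0J$ also has finite weighted norm. This proves speed $\theta$. ∎

**Completion of Theorem 4.2.** For (a), take

$$
\tau=\tfrac12,\qquad \Lambda=1+\tfrac14\log\kappa,\qquad \alpha=c\min\{1,\delta\Lambda^2\}, \tag{17}
$$

with a small absolute constant $c$. Then $\alpha\le\min\{1,\alpha_1\}$ and $K\theta/\varepsilon=O(c\Lambda^4\kappa^{-3/4})=O(c)$. Lemma E.2 gives both speeds of order $\delta_\rho\rho$.

For (b), fix $\tau$, and take $\Lambda=(1-\tau)\log\kappa$ and $\alpha=\alpha_1$. Since $\alpha_1\le\varepsilon\Lambda^2$, we have $K\theta/\varepsilon=O_\tau(\Lambda^4\kappa^{-\tau})\to0$. Lemma E.2 gives

$$
\liminf\kappa\theta_*\ge(1-\tau)\Big(1-\cos\min\Big\{\frac{2(1-\tau)^2\ell}{\pi},\ \pi-\tau\Big\}\Big).
$$

Let $\tau\to0$, and use $\kappa\theta_0\to2$. ∎

## F PROOF OF THEOREM 4.3

Use (17) with $\kappa=2/\rho$ and $\omega=\alpha/2$. Then $\omega=\Theta(\delta_\rho)$, and the positive eigenvalues of $\omega\mathcal L$ lie in $[\omega\rho,\alpha]\subset(0,1]$. Smoothness and induction show that all finite-horizon second moments are finite. Let $G_t$ be the matrix of stochastic gradients. Lemma E.2(i) gives

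$$
\|E\|_T\le C\eta\|G\|_T,\qquad C=O\Big(\frac{\Lambda^2}{\delta\rho^{1/4}}\Big)=O\Big(\frac{\Lambda^4}{\omega\rho^{1/4}}\Big)=O\Big(\frac1{\omega\sqrt\rho}\Big).
$$

The rest follows the descent argument of Anonymous (2026).

**Step 1. Distance from the corrected average.** Put $y_t:=\bar x_t+\bar e_t$, so that $y_{t+1}=y_t-\eta\bar g_t$. Define

$$
P:=\|X-y\mathbf 1^\top\|_T,\qquad \Gamma^2:=\sum_{t<T}\mathbb E\|\nabla f(y_t)\|^2,\qquad V:=\frac1{\omega^2}\Big(\frac{\sigma^2}\rho+\frac{\zeta^2}{\rho^2}\Big).
$$

For $F_t:=[\nabla f_i(x_t^i)]_i$, Assumption 3.5 gives

$$
\|F(I-J)\|_T\le LP+\zeta\sqrt T,\qquad \|G\|_T\le LP+\Gamma+(\zeta+\sigma)\sqrt T.
$$

In each disagreement mode, $x=-(d+pe)/(p+a)$. The gains from $d$ and $e$ are at most $1/(\omega\rho)$ and $2$. In the consensus mode, $\bar x-y=-\bar e$. The gradient noise is a martingale difference sequence, so its squared contribution is at most $\eta^2\sigma^2T\sum_k(1-\omega\rho)^{2k}$. Therefore

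$$
P\le\frac{\eta(LP+\zeta\sqrt T)}{\omega\rho}+\eta\sigma\sqrt{\frac T{\omega\rho}}+2C\eta\|G\|_T.
$$

Take $\eta\le c_0\omega\rho/L$ with a small absolute constant $c_0$. Absorbing the multiples of $P$ gives

$$
L^2P^2\le\Gamma^2/2+O(\eta^2L^2VT). \tag{18}
$$

**Step 2. Descent.** Since $\eta L\le1$, smoothness gives

$$
\mathbb Ef(y_{t+1})\le\mathbb Ef(y_t)-\frac\eta2\mathbb E\|\nabla f(y_t)\|^2+\frac\eta2\mathbb E\|\nabla f(y_t)-F_t\mathbf 1/n\|^2+\frac{L\eta^2\sigma^2}{2n}.
$$

Summing yields $\Gamma^2\le2\Delta/\eta+L^2P^2+\eta L\sigma^2T/n$. Also, $\sum_{t<T}\mathbb E\|\nabla f(\bar x_t)\|^2\le2\Gamma^2+2L^2P^2$. Combining these bounds with (18) gives

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x_t)\|^2=O\Big(\frac\Delta{\eta T}+\frac{\eta L\sigma^2}n+\eta^2L^2V\Big).
$$

The theorem follows by choosing

$$
\eta:=\min\Big\{\frac{c_0\omega\rho}L,\ \sqrt{\frac{n\Delta}{L\sigma^2T}},\ \Big(\frac{\Delta}{L^2VT}\Big)^{1/3}\Big\},
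$$

where entries with a zero denominator are omitted. ∎
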